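# Single-Index Nuisance Parameters without Smoothness: A Variation Inequality for Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step estimators of sample selection and matching models target functionals such as $a(\theta)=\mathbf E[S\cdot\mathbf E[W|X^\top\theta]]$ at an estimated index coefficient. This paper asks how much such a functional can vary with $\theta$ when the regression functions have no smoothness. Suppose that $X$ has a log-concave density and that $S$ and $W$ have finite variances. We show that $a$ is absolutely continuous along every line that misses the origin, and that its total variation over the entire line is at most a universal constant times $\mathrm{sd}(S)\,\mathrm{sd}(W)$. The inequality extends to nonlinear functionals with bounded second derivatives. With a constant depending on the tail exponent, it also covers heavy-tailed designs such as the multivariate $t$. It fails for general unimodal designs, for discrete covariates, and under any weaker moment condition. Consequently, when the index has one free coefficient, the values of the estimand at which the functional is nondifferentiable, or is insensitive to the first step, form a Lebesgue null set.

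**Key words.** Generated regressors; single-index models; log-concave distributions; Radon transform; Carleson's theorem; cube-root asymptotics

## 1. Introduction

A common way to handle many covariates is to reduce them to an index $X^\top\theta$ and then regress nonparametrically on that index. The parameter of interest is a functional $a(\theta)$ of this regression. Since $\theta$ is estimated first, inference depends on how $a$ responds to a change in $\theta$. The response is hard to analyze, because $\theta$ enters only through a $\sigma$-field.

Song (2014) studies this problem with first steps that may converge at the cube-root rate. Building on Song (2012), that paper argues that $|a(\theta)-a(\theta_0)|\le C\|\theta-\theta_0\|^2$ for Lipschitz regression functions, which would make the first step negligible. This bound does not hold in the stated generality, as Example 3 below shows. The question behind it remains, however. Does $a$ have any regularity merely because it is built from conditional expectations given a linear index?

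This paper shows that it does. If $X$ has a log-concave density on $\mathbf R^d$, then for all square integrable $S,W$ and all linearly independent $\theta,\delta$,
$$
\int_{-\infty}^{\infty}\Big|\frac{d}{ds}\,\mathbf E\big[S\cdot \mathbf E[W\,|\,X^\top(\theta+s\delta)]\big]\Big|\,ds\ \le\ C\,\mathrm{sd}(S)\,\mathrm{sd}(W). \tag{1.1}
$$
Absolute continuity of the function being differentiated is part of the conclusion. The constant $C$ depends on neither $d$ nor the law of $X$, and the regression functions need only be measurable.

Inequality (1.1) would be elementary if the $\sigma$-fields increased with $s$, because martingale increments are orthogonal. Here no two of them are nested. Even so, the regressions satisfy the $L_2$ martingale transform inequality (Burkholder (1966)) with deterministic multipliers, and they have bounded quadratic variation in $L_2$.

We prove (1.1) for nonlinear functionals, so that it covers the sample selection and matching models of Song (2014) when the variables are bounded and an overlap condition holds. We also allow any density $p$ for which $p^{-1/(d+\nu)}$ is convex for some $\nu>0$. Already for $d=2$, the inequality fails when $-1<\nu<0$.

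The closest econometric work concerns generated regressors. Hahn and Ridder (2013) compute the contribution of the first step, which is generally nonzero, and their supplement gives conditions for the relevant derivative to exist. Escanciano, Jacho-Chávez and Lewbel (2014) and Mammen, Rothe and Schienle (2016) obtain expansions under smoothness conditions. Tanaka (2020) studies differentiability of the conditional expectation itself. These results are local in $\theta$. We know of no earlier variation bound that is uniform over regression functions and designs.

The proofs borrow several ideas from analysis. Averaging over lines in the plane gains half a derivative, a classical fact in tomography (Natterer (1986)) and kinetic theory (Golse, Lions, Perthame and Sentis (1988)). Falconer (1980) used such smoothing to study continuity in the direction. Combining a partial Fourier transform with Carleson's theorem is a known device for directional singular integrals (see Bateman and Thiele (2013)). Our counterexample on moments adapts Fefferman (1971). For normal designs, and for the uniform law on a disc (Logan and Shepp (1975)), the conditional expectations have explicit orthogonal expansions. No such expansion is available in the generality considered here.

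Section 2 presents the setting, the examples and the idea of the proof. Section 3 states the results, Section 4 examines their sharpness, and Section 5 concludes. The proofs are in the Appendix.

## 2. The Setting, Examples, and the Main Idea

### 2.1 The Setting

Let $X\in\mathbf R^d$, $d\ge2$, and $V\in\mathbf R^{d_V}$ be random vectors. For $\Phi:\mathbf R^{d_V}\to\mathbf R$ and $\theta\ne0$, define
$$
A(\theta)\equiv\mathbf E\big[\Phi(\mathbf E[V|X^\top\theta])\big]. \tag{2.1}
$$
A *line* always means a path $\theta_s=\theta+s\delta$, $s\in\mathbf R$, with $\theta$ and $\delta$ linearly independent. Up to scale, a line visits all but one of the indices in the plane spanned by $\theta$ and $\delta$.

The functional of Song (2014) is
$$
a(\theta)\equiv\mathbf E[S\cdot\varphi(\mu_\theta)\,|\,D=1],\qquad \mu_\theta\equiv\mathbf E[W|X^\top\theta,D=1], \tag{2.2}
$$
where $D$ is binary and $\varphi$ is known. That paper conditions on the rank of the index, which is equivalent. By iterated expectations, each coordinate of (2.2) has the form (2.1) with
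$$
V=(D,DW,DS),\qquad \Phi(\pi,w,r)=r\cdot\varphi(w/\pi)/P\{D=1\}. \tag{2.3}
$$
The *bilinear case* is the one in which $D=1$, $S$ and $W$ are scalar, and $\varphi$ is the identity. There we can take $V=(S,W)$ and $\Phi(r,w)=rw$.

### 2.2 Examples

**Example 1: Sample Selection.** Let $Y=D(Z^\top\beta_0+u)$. Partialling out the index in the selected sample gives $\beta(\theta)=S_{ZZ}(\theta)^{-1}S_{ZY}(\theta)$, where
$$
S_{ZY}(\theta)=\mathbf E\big[Z\{Y-\mathbf E[Y|X^\top\theta,D=1]\}\,\big|\,D=1\big]
$$
and $S_{ZZ}(\theta)$ has $Z^\top$ in place of $Y$. Each entry of these matrices is a constant minus a functional of the form (2.2).

**Example 2: Single-Index Matching.** Let $Z$ be a binary treatment. Matching on the index targets
$$
\beta(\theta)=\mathbf E\big[Y-\mathbf E[Y|X^\top\theta,Z=0]\,\big|\,Z=1\big].
$$
This is an affine function of (2.2) with $D=1$, $S=Z$, $W=(Y(1-Z),Z)$ and $\varphi(x,z)=x/(1-z)$.

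**Example 3: A Discrete Covariate.** Let $X_1$ be uniform on $[-1,1]$ and let $X_2$ be an independent Bernoulli$(1/2)$ variable. Consider the bilinear case with $S=W=X_2$ and the index $X_1+sX_2$, $0<s<1$. The regression equals $0$, $1/2$ and $1$ on $[-1,s-1)$, $[s-1,1]$ and $(1,1+s]$, respectively. Hence
$$
a((1,s))=(2+s)/8 .
$$
At $\theta_0=(1,1/2)$, the index density is bounded above and away from zero on its support, and the regression functions are constant in $X_1$. The hypotheses of Lemma A1 in the arXiv version of Song (2014) hold, but its quadratic bound does not.

The same design shows that (1.1) cannot accommodate discrete covariates. For $S=(1-X_2)\cos(\lambda X_1)$ and $W=X_2\cos(\lambda X_1)$,
$$
a((1,s))=\frac18\int_{s-1}^1\cos(\lambda t)\cos(\lambda(t-s))\,dt=\frac{2-s}{16}\cos(\lambda s)+O(1/\lambda).
$$
The variation of this function is unbounded as $\lambda\to\infty$.

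### 2.3 An Informal Account of the Main Idea

A line involves only two linear combinations of $X$, so the problem is planar. Rotate the index $t$ through an angle $\omega$, and let $v=dt/d\omega$ be the orthogonal coordinate. If $\rho$ is the density of the index and $\mu(t)=\mathbf E[V|t]$, then
$$
\frac{dA}{d\omega}=\int \frac{\partial}{\partial t}\nabla\Phi(\mu(t))\cdot \mathrm{Cov}(v,V\,|\,t)\,\rho(t)\,dt .
$$
This is a derivative formula of the kind used by Hahn and Ridder (2013). It seems to require one derivative of $\mu$. But half of that derivative can be moved to the covariance. Both factors are averages over lines, so each has exactly half a derivative in mean square over $\omega$.

There is thus no smoothness to spare. Moreover, the averages are divided by $\rho$, which may vanish, and are centered at points that move with $t$ and $\omega$. We split the design along the level sets of its density, which reduces the problem to averages over the chords of a convex set. We then write the relative position on a chord as a mixture of imaginary powers of the distance from a point that depends only on the direction. Carleson's theorem controls these powers however that point moves.

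## 3. The Variation Inequality and Its Implications

### 3.1 General Theory

The first assumption concerns the covariates and the second the functional.

**Assumption C:** For some $\nu>0$, $X$ has a density $p$ such that $p^{-1/(d+\nu)}:\mathbf R^d\to(0,\infty]$ is convex.

**Assumption G:** $\mathbf E\|V\|^2<\infty$, and $\Phi$ is twice continuously differentiable on $\mathbf R^{d_V}$ with Hessian bounded by $M$ in operator norm.

Every log-concave density satisfies Assumption C with $\nu=1$. This includes normal laws and uniform laws on convex bodies. The multivariate $t$ law with $\nu$ degrees of freedom also satisfies it. Assumption G places no smoothness condition on $\mathbf E[V|X]$.

**Theorem 1:** *Under Assumptions C and G, $s\mapsto A(\theta_s)$ is absolutely continuous along every line, and*
$$
\int_{-\infty}^\infty\Big|\frac{d}{ds}A(\theta_s)\Big|\,ds\le C_\nu\,M\,\mathbf E\|V-\mathbf EV\|^2 ,
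$$
*where $C_\nu$ depends only on $\nu$. In particular, the constant is universal for log-concave $X$.*

**Corollary 1:** *Let Assumption C hold, let $S$ and $W$ be square integrable scalars, and put $W_s=\mathbf E[W|X^\top\theta_s]$ along a line. The following hold with $C$ depending only on $\nu$.*

*(i) Inequality (1.1).*

*(ii) For all $s_0<\dots<s_n$ and all numbers $\epsilon_i\in[-1,1]$,*
$$
\Big\|\sum_{i=1}^n\epsilon_i(W_{s_i}-W_{s_{i-1}})\Big\|_2\le C\,\mathrm{sd}(W),\qquad \sum_{i=1}^n\|W_{s_i}-W_{s_{i-1}}\|_2^2\le C^2\,\mathrm{Var}(W).
$$

*(iii) The class $\{W_s:s\in\mathbf R\}$ is covered by at most $1+C^2\mathrm{Var}(W)/\varepsilon^2$ balls of radius $\varepsilon$ in $L_2$.*

The next theorem describes the sensitivity to a first step.

**Theorem 2:** *Let Assumptions C and G hold.*

*(i) Fix a line. For all $y\in\mathbf R$ outside a Lebesgue null set, the equation $A(\theta_s)=y$ has finitely many solutions. At each of them $dA(\theta_s)/ds$ exists and is nonzero.*

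*(ii) Suppose in addition that $p$ is log-concave and $V$ is bounded. Then $A$ is Fréchet differentiable at almost every $\theta\in\mathbf R^d$. If $A$ is nonconstant on an open convex set $\Theta\not\ni0$, then $\nabla A\ne0$ on a subset of $\Theta$ of positive measure.*

**Remarks 1:** Suppose that $n^{1/3}(\hat\theta-\theta_0)\to_d\xi$ and that $A$ is differentiable at $\theta_0$. The delta method gives
$$
n^{1/3}\{A(\hat\theta)-A(\theta_0)\}\to_d\nabla A(\theta_0)^\top\xi .
$$
Any second-step estimator within $o_P(n^{-1/3})$ of $A(\hat\theta)$ inherits this limit. When $\hat\theta$ is confined to a line through $\theta_0$, only the derivative along that line is needed. By part (i), this derivative exists and is nonzero unless the estimand $A(\theta_0)$ lies in a null set. We do not study the sampling error of the second step.

**2:** The null sets depend on the law of $(V,X)$. A model that ties $\theta_0$ to this law may select an exceptional point, for instance by defining $\theta_0$ as a maximizer of $A$. Thus Theorem 2 does not rule out a negligible first step in a particular model. It shows that negligibility must come from a restriction that singles out $\theta_0$, unless $A$ is constant.

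**3:** The population criterion of Ichimura (1993), without trimming, is equivalent to $R^2(\theta)=\mathrm{Var}(\mathbf E[W|X^\top\theta])/\mathrm{Var}(W)$. For log-concave $X$, (1.1) shows that it can rise or fall by $\varepsilon$ at most $C/\varepsilon$ times during a line search, whatever the regression function.

### 3.2 Examples Revisited

For the functional (2.2), the following condition replaces Assumption G on an open convex set $\Theta\not\ni0$.

**Assumption S:** (i) $S$ and $W$ are bounded. (ii) There are $\varepsilon>0$ and a compact set $\mathcal K$ such that, for all $\theta\in\Theta$, $P\{D=1|X^\top\theta\}\ge\varepsilon$ and $\mu_\theta\in\mathcal K$ almost surely. (iii) $\varphi$ is twice continuously differentiable on a neighborhood of $\mathcal K$.

Under Assumption S, the vectors $\mathbf E[V|X^\top\theta]$ from (2.3) stay in a compact set near which $\Phi$ is twice continuously differentiable. Multiplying $\Phi$ by a smooth cutoff gives Assumption G without changing $A$ on $\Theta$. Hence Theorems 1 and 2 apply to each coordinate of $a$ within $\Theta$. Assumption C is needed only for the law of $X$ before selection. The selection probability can be an arbitrary measurable function bounded away from zero.

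In Example 1, let $X$ be log-concave, $Y$ and $Z$ bounded, and $P\{D=1|X\}\ge\varepsilon$. Let the smallest eigenvalue of $S_{ZZ}(\theta)$ be bounded away from zero on $\Theta$. Then $\beta(\theta)$ is differentiable almost everywhere in $\Theta$ and absolutely continuous along lines in $\Theta$. Its variation along lines has a bound that involves neither $d$ nor the shape of any regression function.

In Example 2, the same conclusions hold when $X$ is log-concave, $Y$ is bounded and $\varepsilon\le P\{Z=1|X\}\le1-\varepsilon$.

## 4. Sharpness

The next result examines the design condition, the moment condition and the degree of regularity.

**Theorem 3:** *Consider the bilinear case with $d=2$ and $\theta_s=(1,s)$.*

*(i) For $-1<\nu<0$, no finite $C$ bounds the variation of $a(\theta_s)$ by $C\,\mathrm{sd}(S)\,\mathrm{sd}(W)$ for all densities with $p^{-1/(2+\nu)}$ convex. This is so even among radially decreasing densities with compact support.*

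*(ii) Let $X\sim N(0,I_2)$ and $1\le q<2$. There are a bounded $S$ and a $W$ with $\mathbf E|W|^q<\infty$ such that $a(\theta_s)$ has infinite variation.*

*(iii) Let $X\sim N(0,I_2)$. There is a square integrable $S=W$ such that $a(\theta_s)$ is not Hölder continuous of any order at $s=0$. In particular, $|da(\theta_s)/ds|^q$ is not integrable near zero for any $q>1$.*

Part (ii) marks a difference from martingales, whose transforms are bounded in $L_q$ for all $1<q<\infty$.

## 5. Conclusion

Under log-concave covariates, the variances of $S$ and $W$ alone limit how far a single-index functional can move along a line of index coefficients. The resulting regularity is absolute continuity, which supports a first-order expansion almost everywhere but does not make the first step negligible. This paper leaves open the boundary case $\nu=0$ and the best constant in (1.1).

## 6. The Appendix

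In Sections 6.1 and 6.2, $C$ denotes constants that depend at most on $\nu$. Functions may be vector valued, and $|\cdot|$ is the Euclidean norm. Linear estimates are applied coordinatewise, so no constant depends on $d_V$.

### 6.1 Proof of Theorem 1

For $w\in L_2(\mathbf R)$, write $\hat w(r)=\int w(t)e^{-irt}dt$ and
$$
[w]^2\equiv\iint\frac{|w(t)-w(t')|^2}{|t-t'|^2}\,dt\,dt'=\int|r|\,|\hat w(r)|^2dr .
$$
Let $h\ge0$ be measurable, and put $\mathcal N_t=\{t':|t'-t|<h(t)/4\}$. For $w$ that vanishes where $h=0$, define (with $0/0=0$)
$$
(\mathcal D_hw)(t)^2\equiv\frac{|w(t)|^2}{h(t)}+\int_{\mathcal N_t}\frac{|w(t)-w(t')|^2}{|t-t'|^2}\,dt',\qquad \|w\|_h^2\equiv\int(\mathcal D_hw)^2dt .
$$

**Lemma A1:** *(i) $[w]\le C\|w\|_h$.*

*(ii) If on $\mathcal N_t$ a scalar function $q$ is bounded by $Q$ and Lipschitz with constant $Q/h(t)$, then $\mathcal D_h(qw)(t)\le2Q\,\mathcal D_hw(t)$.*

*(iii) If $w$ vanishes on one side of a point $t_0$, then for $2\le r<\infty$,*
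$$
\Big(\int\frac{|w(t)|^r}{|t-t_0|}\,dt\Big)^{1/r}\le C_r[w].
$$

**Proof:** (i) Pairs with $t'\in\mathcal N_t$ or $t\in\mathcal N_{t'}$ contribute at most $2\|w\|_h^2$ to $[w]^2$. For the other pairs, use $|w(t)-w(t')|^2\le2|w(t)|^2+2|w(t')|^2$ and $\int_{\mathcal N_t^c}|t-t'|^{-2}dt'=8/h(t)$.

(ii) Square and integrate the inequality
$$
|q(t)w(t)-q(t')w(t')|\le Q|w(t)-w(t')|+Q|w(t)|\,|t-t'|/h(t).
$$

(iii) We may assume that $w$ is scalar and vanishes on $(-\infty,0)$. Restricting the double integral to $t'<0$ gives the case $r=2$. Hence $g(y)=w(e^y)$ satisfies $\|g\|_2\le[w]$. A change of variables also gives
$$
\iint\frac{|g(y)-g(y')|^2}{4\sinh^2((y-y')/2)}\,dy\,dy'\le[w]^2 .
$$
Part (i) with $h\equiv1$ yields $[g]\le C[w]$. Now apply the Sobolev embedding $H^{1/2}(\mathbf R)\subset L_r(\mathbf R)$ to $g$. ∎

We next fix the planar notation. By Borell (1975), Assumption C with a given $\nu$ is preserved under surjective linear maps. So $(X^\top\theta,X^\top\delta)$ has a density on $\mathbf R^2$, again denoted by $p$, of the form
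$$
p=\Psi^{-\gamma},\qquad \gamma=2+\nu,
$$
with $\Psi$ convex. After a change on a null set, $\Psi$ is lower semicontinuous. Its sublevel sets are convex, have finite area, and have interior points at high levels, so they are compact. A zero of $\Psi$ would make $p$ nonintegrable, because $\gamma>2$. It follows that
$$
\inf_z\Psi(z)/(1+|z|)>0. \tag{6.1}
$$
Let $O$ be the interior of $\{\Psi<\infty\}$.

For an angle $\omega$, use the coordinates $t=z_1\cos\omega+z_2\sin\omega$ and $v=-z_1\sin\omega+z_2\cos\omega$. Write $RF(t)=\int F(t,v)\,dv$. We suppress $\omega$ in the notation, and unlabelled integrals in $\omega$ run over $(-\pi/2,\pi/2)$. Since $dt/d\omega=v$, we have, in the sense of distributions,
$$
\partial_\omega RF=-\partial_tR(vF) \tag{6.2}
$$
for $F=p$ and for compactly supported integrable $F$.

The function $\psi(t)=\min_v\Psi(t,v)$ is convex. Let $I$ be the interior of $\{\psi<\infty\}$, which is the projection of $O$. On $I$ define
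$$
\rho=Rp,\qquad \bar v=R(vp)/\rho,\qquad \sigma=\rho\psi^\gamma,\qquad h(t)=\max\{r\ge0:\psi(t\pm r)\le2\psi(t)\},
$$
and set $h=0$ off $I$. For $k\in\mathbf Z$, put $K_k=\{\Psi\le2^k\}$ and $x_k(t)=2^{-k}\psi(t)$. Let $c_k(t)$ and $\ell_k(t)$ be the midpoint and length of the chord $\{v:(t,v)\in K_k\}$.

**Lemma A2:** *Fix $t\in I$.*

*(i) On $\mathcal N_t$ we have $|\psi/\psi(t)-1|\le1/4$, and $\log\psi$ and $\log\rho$ are Lipschitz with constant $C/h(t)$.*

*(ii) If $x_k(t)\le1/2$, then on $\mathcal N_t$ the functions $\ell_k$ and $c_k-\bar v$ are bounded by $C\sigma(t)/x_k(t)$ and are Lipschitz with constant $C\sigma(t)/\{x_k(t)h(t)\}$.*

*(iii) On the open set $\Omega=\{(\omega,t):t\in I\}$, $\rho$ is positive and locally Lipschitz, and $\rho\bar v$ is locally Lipschitz in $t$.*

**Proof:** Write $h=h(t)$. The claims about $\psi$ follow from convexity and from $0<\psi\le2\psi(t)$ on $[t-h,t+h]$.

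For $t'\in I$ and $u\ge2$, shrink the interval $\{v:\Psi(t',v)\le u\psi(t')\}$ by the factor $1/u$ toward a minimizer of $\Psi(t',\cdot)$. On the image, $\Psi\le2\psi(t')$. Therefore
$$
\text{length}\{v:\Psi(t',v)\le u\psi(t')\}\le2^\gamma u\,\sigma(t'). \tag{6.3}
$$
Suppose that $\Psi(t',v_*)\le3\psi(t')$. Splitting the line according to the dyadic size of $\Psi/\psi$ and using (6.3), we obtain, at $t'$,
$$
\int|v-v_*|\,p\,dv\le C\sum_{j\ge0}(2^j\sigma)^2(2^j\psi)^{-\gamma}\le C\sigma\rho . \tag{6.4}
$$

Let $z_\pm$ minimize $\Psi$ on the lines at $t\pm h$, and let $g$ be the affine function whose graph joins $z_-$ and $z_+$. On this segment, $\Psi\le2\psi(t)\le3\psi(t')$ for every $t'\in\mathcal N_t$. By (6.4), the functions
$$
J_\pm(t')=\int(v-g(t'))_\pm\,p(t',v)\,dv
$$
are at most $C\sigma\rho$ on $\mathcal N_t$.

Take $t',t''\in\mathcal N_t$. For the appropriate sign, the map $z\mapsto(1-\lambda)z+\lambda z_\pm$ sends the line at $t'$ onto the line at $t''$, with $0\le\lambda\le4|t''-t'|/(3h)\le2/3$. It multiplies $v-g$ by $1-\lambda$. By convexity, it multiplies $\Psi$ by at most $1+2\lambda$. Hence each $J\in\{\rho,J_+,J_-\}$ satisfies
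$$
J(t'')\ge(1-\lambda)^2(1+2\lambda)^{-\gamma}J(t')\ge e^{-C|t''-t'|/h}J(t').
$$
Since $t'$ and $t''$ can be interchanged, $J$ is Lipschitz on $\mathcal N_t$ with $|J'|\le CJ/h$. This completes (i). As $\bar v-g=(J_+-J_-)/\rho$, it also gives
$$
|\bar v-g|+h\,|(\bar v-g)'|\le C\sigma(t)\quad\text{on }\mathcal N_t. \tag{6.5}
$$

If $x_k(t)\le1/2$, the segment $[z_-,z_+]$ lies in $K_k$. The distances from $g$ to the two ends of the chord are then nonnegative concave functions on $[t-h,t+h]$. At $t$ they are at most $\ell_k(t)$, and $\ell_k(t)\le C\sigma(t)/x_k(t)$ by (6.3). So they are bounded by $2\ell_k(t)$ and are Lipschitz on $\mathcal N_t$ with constant $C\ell_k(t)/h$. Together with (6.5), this proves (ii).

For (iii), $\rho$ is positive on $\Omega$, and it is continuous there by (6.1) and dominated convergence. On a compact subset of $\Omega$, there are $r,B>0$ with $\psi(t\pm r)\le B$. Convexity then gives $h\ge r\inf\Psi/B$, and the points $z_\pm$ stay in the bounded set $\{\Psi\le2B\}$. By (i) and (6.5), $\partial_t\rho$ and $\partial_t(\rho\bar v)$ are locally bounded on $\Omega$. By (6.2), so is $\partial_\omega\rho$. ∎

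**Lemma A3:** *If $w$ vanishes outside $\{x_k\le1/4\}$, then $\int_I x_k^{\nu/2}|w|^2h^{-1}dt\le C[w]^2$.*

**Proof:** Write $\{\psi\le2^j\}=[e_j,e_j']$ when this set is nonempty. For $j\le k-2$, let $E_j=\{t\in I:2^{j-1}<\psi(t)\le2^j\}$. On $E_j$ we have $2^{j+1}\le4\psi(t)$, so convexity gives
$$
3h(t)\ge\min\{t-e_{j+1},\,e_{j+1}'-t\}.
$$
By symmetry, it suffices to treat the left endpoints. Translate so that $e_k=0$, and put $e=e_{j+1}\ge0$ and $\eta=2^{j-k}$. For $t\in E_j$,
$$
\psi((1-\eta)t)\le\psi(t)+\eta2^k\le2^{j+1},
$$
so $t-e\ge\eta t\ge\eta e$.

Fix $r>\max\{1,2/\nu\}$, with conjugate exponent $r'$. If $e>0$, the substitution $y=(t-e)/e$ gives
$$
\int_{E_j}\Big(\frac e{t-e}\Big)^{r'}\frac{dt}t\le\int_\eta^\infty y^{-r'}dy\le C\eta^{1-r'} .
$$
This bound is trivial if $e=0$. By Hölder's inequality for the measure $dt/t$ and Lemma A1(iii),
$$
\int_{E_j}\frac{|w|^2}{t-e}\,dt=\int_{E_j}|w|^2\Big(1+\frac e{t-e}\Big)\frac{dt}t\le C\eta^{-1/r}[w]^2 .
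$$
Finally, $x_k\le\eta$ on $E_j$, and $\sum_{j\le k}2^{(j-k)(\nu/2-1/r)}\le C$. ∎

Let $\mathcal F=\{f:fp\in C_c^\infty(O)\}$. This class is dense in $L_2(p)$, because $p$ is positive and continuous on $O$. For $f\in\mathcal F$, define
$$
T_1f=\psi^{\gamma/2}R(fp),\qquad T_2f=\psi^{\gamma/2}\sigma^{-1}R((v-\bar v)fp)
$$
on $I$, and extend both by zero. Put $G_f(\omega)^2=\|T_1f\|_h^2+\|T_2f\|_h^2$.

**Lemma A4:** *For $f\in\mathcal F$, $\int G_f^2\,d\omega\le C\int|f|^2p$.*

**Proof:** Let $F_k=2^{k\gamma/2}fp\,1\{2^{k-3}<\Psi\le2^{k-2}\}$. Only finitely many $F_k$ are nonzero, and
$$
\sum_k\|F_k\|_2^2\le8^\gamma\int|f|^2p. \tag{6.6}
$$
Put $w_k=RF_k$ and $\tilde w_k=R((v-c_k)F_k)/\ell_k$. Both are zero outside $\{x_k\le1/4\}$, and
$$
T_1f=\sum_kx_k^{\gamma/2}w_k,\qquad T_2f=\sum_kx_k^{\gamma/2}\Big(\frac{c_k-\bar v}\sigma\,w_k+\frac{\ell_k}\sigma\,\tilde w_k\Big).
$$

Fix $t\in I$. By Lemma A2(i), the terms with $x_k(t)>1/2$ vanish on $\mathcal N_t$. For the other terms, Lemma A2 shows that the coefficients of $w_k$ and $\tilde w_k$ satisfy Lemma A1(ii) with
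$$
Q=Cx_k(t)^{\gamma/2-1}=Cx_k(t)^{\nu/2}.
$$
These numbers form a geometric sequence with sum at most $C$. The Cauchy–Schwarz inequality gives, at $t$,
$$
(\mathcal D_hT_1f)^2+(\mathcal D_hT_2f)^2\le C\sum_{k:\,x_k\le1/2}x_k^{\nu/2}\big\{(\mathcal D_hw_k)^2+(\mathcal D_h\tilde w_k)^2\big\}.
$$
Integrate in $t$. Bound the first term in $\mathcal D_h^2$ by Lemma A3 and the second by the definition of $[\,\cdot\,]$. This yields
$$
G_f^2\le C\sum_k\big([w_k]^2+[\tilde w_k]^2\big).
$$
Now integrate in $\omega$, apply Lemma B1 below to each pair $(K_k,F_k)$ with $F_k\neq0$, and use (6.6). ∎

**Proof of Theorem 1:** Let $f(z)=\mathbf E[V|(X^\top\theta,X^\top\delta)=z]-\mathbf EV$, so that $\int|f|^2p\le\mathbf E\|V-\mathbf EV\|^2$. Translate the argument of $\Phi$ by $\mathbf EV$ and subtract an affine function, so that $\Phi(0)=0$ and $\nabla\Phi(0)=0$. With $s=\tan\omega$, the function $A(\theta_s)$ then differs by a constant from
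$$
A_f(\omega)\equiv\int_I\rho\,\Phi(\mu)\,dt,\qquad \mu=R(fp)/\rho .
$$

First consider any $f\in\mathcal F$. By Lemma A2(iii), $\mu$ and $u=\nabla\Phi(\mu)$ are Lipschitz. For $|\omega|\le\pi/2$ they are supported in a compact subset of $\Omega$. So $A_f$ is Lipschitz. We use (6.2), integrate by parts, and note that $\partial_t\{\Phi(\mu)-\mu\cdot u\}=-\mu\cdot\partial_tu$. For almost every $\omega$,
$$
A_f'=\int\big\{u\cdot\partial_\omega R(fp)+(\Phi(\mu)-\mu\cdot u)\,\partial_\omega\rho\big\}dt=\int\partial_tu\cdot R((v-\bar v)fp)\,dt .
$$

Put $q=\rho\psi^{\gamma/2}$. Then $T_1f=q\mu$ and $R((v-\bar v)fp)=qT_2f$, so
$$
A_f'=\int\partial_t(qu)\cdot T_2f\,dt-\int(\partial_t\log q)\,(qu)\cdot T_2f\,dt .
$$
By Plancherel's theorem, the first integral is at most $[qu]\,[T_2f]$ in absolute value. In the second, $|\partial_t\log q|\le C/h$ by Lemma A2(i). Lemma A1(i) therefore gives
$$
|A_f'|\le C\|qu\|_h\|T_2f\|_h.
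$$
The map $\nabla\Phi$ is $M$-Lipschitz and vanishes at zero. Applying Lemma A1(ii) to $q$ and to $1/q$, we get
$$
\mathcal D_h(qu)\le Cq\,\mathcal D_hu\le CMq\,\mathcal D_h\mu\le CM\,\mathcal D_h(T_1f).
$$
Consequently,
$$
|A_f(\omega_2)-A_f(\omega_1)|\le CM\int_{\omega_1}^{\omega_2}G_f^2\,d\omega\qquad(\omega_1<\omega_2). \tag{6.7}
$$

For general $f$, choose $f_n\in\mathcal F$ converging to $f$ in $L_2(p)$. Conditional expectation is an $L_2$ contraction and $|\Phi(x)-\Phi(y)|\le M(|x|+|y|)|x-y|$, so $A_{f_n}\to A_f$ at every $\omega$. Also $|G_{f_n}-G_{f_m}|\le G_{f_n-f_m}$. By Lemma A4, $G_{f_n}$ converges in $L_2(d\omega)$ to some $G$ with $\int G^2d\omega\le C\int|f|^2p$. Thus (6.7) holds with $G$ in place of $G_f$. This proves both absolute continuity and the variation bound. ∎

### 6.2 An Estimate for Averages over Chords

We use the following form of the theorem of Carleson (1966) and Sjölin (1971). There are absolute constants $j_0$ and $C$ with this property. If $m$ is smooth on $\mathbf R\setminus\{0\}$ and $|m^{(j)}(y)|\le B|y|^{-j}$ for $0\le j\le j_0$, then for $g\in L_1\cap L_2$,
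$$
\int\sup_{N\in\mathbf R}\Big|\int m(y-N)g(y)e^{-i\eta y}dy\Big|^2d\eta\le CB^2\int|g|^2 . \tag{6.8}
$$
This is the unweighted $L_2$ case of Corollary B.2 of Di Plinio and Fragkos (2022). It also follows from the main theorem of Zorin-Kranich (2021).

**Lemma B1:** *Let $K\subset\mathbf R^2$ be compact and convex with nonempty interior. For each $\omega$, let $c(t)$ and $\ell(t)$ be the midpoint and length of its chord at $t$. If $F\in L_2(\mathbf R^2)$ vanishes off $K$, then*
$$
\int\Big\{[RF]^2+\Big[R\Big(\frac{v-c}{\ell}F\Big)\Big]^2\Big\}d\omega\le C\|F\|_2^2 ,
$$
*where $C$ is an absolute constant.*

**Proof:** The Fourier transform of $RF$ is $\hat F(r\cos\omega,r\sin\omega)$. In polar coordinates, the first term is $\int|\hat F|^2=4\pi^2\|F\|_2^2$. In the same way, the second term equals
$$
\int_{\mathbf R^2}\Big|\int b(\xi,z)F(z)e^{-i\xi^\top z}dz\Big|^2d\xi , \tag{6.9}
$$
where $b(\xi,z)\in[-1/2,1/2]$ is the relative position of $z$ on the chord through $z$ orthogonal to $\xi$.

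*Step 1: Normalization.* Affine maps preserve relative positions on chords, up to orientation. Hence the ratio of (6.9) to $\|F\|_2^2$ is affine invariant. By John's ellipsoid theorem, we may assume that $K$ contains the unit disc and lies in the concentric disc of radius 2. By interchanging the coordinates, it suffices to integrate over $\xi=r(1,s)$ with $|s|\le1$, where $d\xi=|r|\,dr\,ds$.

Write $z=(x,y)$, $t=x+sy$ and
$$
R^sF(t)=\int F(t-sy,y)\,dy.
$$
For the rest of this proof, we measure chords in the coordinate $y$. Their endpoints $y^-(t)\le y^+(t)$ are convex and concave in $t$, respectively, and $b=(y-c(t))/\ell(t)$. We must bound $\int_{-1}^1[R^s(bF)]^2ds$.

The range of $t$ on $K$ is an interval $[t_-,t_+]$ with $1\le\pm t_\pm\le3$. In this proof, let $h(t)$ be the distance from $t$ to the complement of that interval. By Lemma A1, for $w$ vanishing off $(t_-,t_+)$ and $q$ locally Lipschitz there,
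$$
[qw]\le C\,\operatorname{ess\,sup}(|q|+h|q'|)\,[w]. \tag{6.10}
$$
Fix a Lipschitz $\chi$ with $\chi(t)+\chi(-t)=1$ and $\chi=0$ on $(-\infty,-1/4]$. By symmetry, it suffices to treat $\chi R^s(bF)$.

*Step 2: A center that depends only on $s$.* Let $(x_s,y_s)$ maximize $x+sy$ over $K$. Then $y_s$ is nondecreasing in $s$, hence measurable, and $|y_s|\le2$.

The chord at $-1/2$ contains $y=0$ and has $\ell\ge1$, because $K$ contains the unit disc. For $-1/2\le t<t_+$, shrink this chord toward $(x_s,y_s)$ by the factor $\lambda=(t_+-t)/(t_++1/2)$. The image lies in the chord at $t$. So that chord has $\ell(t)\ge\lambda$ and contains a point within $2\lambda$ of $y_s$. Therefore
$$
|y-y_s|\le3\ell(t)\quad\text{for }y^-(t)\le y\le y^+(t). \tag{6.11}
$$

For $-1/4\le t<t_+$, apply (6.11) at $t$ and at $t\pm h(t)/12$. At the latter two points, $\ell\le2\ell(t)$ by concavity. The convexity of $y^-$ and $-y^+$ then gives $|(y^\pm)'|\le C\ell/h$. It follows that the functions
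$$
q_*=\chi\,(y_s-c)/\ell,\qquad q_\tau=\chi\,\ell^{-i\tau}\quad(\tau\in\mathbf R)
$$
satisfy $|q_*|+h|q_*'|\le C$ and $|q_\tau|+h|q_\tau'|\le C(1+|\tau|)$.

*Step 3: Separation of variables.* Put $m_\tau(y)=\operatorname{sgn}(y)|y|^{i\tau}$. Apply Fourier inversion to a Schwartz function that equals $e^x$ for $x\le\log3$. This gives a fixed Schwartz function $\kappa$ with
$$
y=\int\kappa(\tau)m_\tau(y)\,d\tau\quad\text{for }0<|y|\le3.
$$
By (6.11), we can apply this identity to $(y-y_s)/\ell(t)$, and we obtain
$$
\chi R^s(bF)=q_*R^sF+\int\kappa(\tau)\,q_\tau\,R^s\big(m_\tau(y-y_s)F\big)\,d\tau . \tag{6.12}
$$

Let $F^\flat(r,y)=\int F(x,y)e^{-irx}dx$. Substituting $\eta=rs$ and applying (6.8) for each $r$,
$$
\begin{aligned}
\int_{-1}^1\big[R^s(m_\tau(y-y_s)F)\big]^2ds&=\int\!\!\int_{-1}^1\Big|\int m_\tau(y-y_s)F^\flat(r,y)e^{-irsy}dy\Big|^2|r|\,ds\,dr\\
&\le\iint\sup_N\Big|\int m_\tau(y-N)F^\flat(r,y)e^{-i\eta y}dy\Big|^2d\eta\,dr\\
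&\le C(1+|\tau|)^{2j_0}\|F\|_2^2 .
\end{aligned}
$$
Plancherel's theorem gives $\int_{-1}^1[R^sF]^2ds\le4\pi^2\|F\|_2^2$. Since $\kappa$ decays faster than any power, the lemma follows from (6.10), (6.12) and Minkowski's inequality. ∎

### 6.3 Proofs of the Remaining Results

**Proof of Corollary 1:** For (i), rescale $S$ and $W$ to unit variance and apply Theorem 1 with $\Phi(r,w)=rw$. The case of a zero variance is trivial.

For (ii), part (i) gives
$$
\Big|\mathbf E\Big[S\sum_i\epsilon_i(W_{s_i}-W_{s_{i-1}})\Big]\Big|\le C\|S\|_2\,\mathrm{sd}(W)
$$
for every $S$. This is the first inequality. Squaring it and averaging over independent random signs gives the second.

For (iii), order an $\varepsilon$-separated set of $n+1$ elements by $s$. Then $n\varepsilon^2\le C^2\mathrm{Var}(W)$ by (ii), and a maximal such set provides the cover. ∎

**Proof of Theorem 2:** (i) An absolutely continuous function is differentiable almost everywhere and maps null sets to null sets. It also maps the set where its derivative is zero to a null set. Finally, Banach's indicatrix formula shows that $\int\#\{s:A(\theta_s)=y\}\,dy$ equals the total variation, which is finite.

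(ii) In this part, constants may depend on $\Phi$ and on the law of $(V,X)$. Since $A$ is homogeneous of degree zero, we work with unit vectors $\theta$. Let
$$
F(x)=(1,\mathbf E[V|X=x])\,p(x),
$$
and let $R_\theta F$ be the density of the image of $F(x)dx$ under $x\mapsto x^\top\theta$. Its Fourier transform is $\lambda\mapsto\hat F(\lambda\theta)$. If $|V|\le B$, the map $(\rho,w)\mapsto\rho\Phi(w/\rho)$ is Lipschitz on the cone $|w|\le B\rho$. Hence
$$
|A(\theta)-A(\theta_0)|\le C\|R_\theta F-R_{\theta_0}F\|_1 . \tag{6.13}
$$
Approximating $F$ in $L_1$ by continuous functions with compact support shows that $A$ is continuous.

For $d=2$, almost everywhere differentiability follows from Theorem 1. Let $d\ge3$, and put
$$
H(\xi)=\sup_{|\xi'-\xi|\le1}\sum_{j=0}^2|\nabla^j\hat F(\xi')|,\qquad g(\theta)=\int H(\lambda\theta)^2(1+|\lambda|)^{d-1}d\lambda .
$$
A log-concave density is bounded and decays exponentially, so all derivatives of $\hat F$ are bounded and square integrable. By the Sobolev inequality on balls, $H$ is bounded and square integrable. Thus $g$ is integrable on the sphere.

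Let $\theta_0$ be a Lebesgue point of $g$ with $g(\theta_0)<\infty$. Put $r=|\theta-\theta_0|\in(0,1)$ and $w=R_\theta F-R_{\theta_0}F$. For $|\lambda|\le1/r$,
$$
|\hat w(\lambda)|+|\hat w'(\lambda)|\le Cr(1+|\lambda|)H(\lambda\theta_0).
$$
For $|\lambda|>1/r$, averaging over the caps of radius $1/|\lambda|$ about $\theta$ and $\theta_0$ gives
$$
|\hat w(\lambda)|^2+|\hat w'(\lambda)|^2\le C|\lambda|^{d-1}\int_{|\theta'-\theta_0|\le2r}H(\lambda\theta')^2d\theta' .
$$
Since $d\ge3$, these bounds imply
$$
\|w\|_1^2\le C\big(\|\hat w\|_2^2+\|\hat w'\|_2^2\big)\le Cr^2g(\theta_0)+C\int_{|\theta'-\theta_0|\le2r}g=O(r^2).
$$
By (6.13), $A$ is pointwise Lipschitz almost everywhere. By Stepanov's theorem, it is differentiable almost everywhere.

Finally, suppose that $\nabla A=0$ almost everywhere on $\Theta$. By Fubini's theorem and Theorem 1, $A$ is constant within $\Theta$ on almost every line in any given direction. By continuity, $A$ is constant on $\Theta$. ∎

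**Proof of Theorem 3:** (i) Let $\gamma=2+\nu\in(1,2)$. Multiplying $p$ by a constant multiplies $a$ and $\|S\|_2\|W\|_2$ by the same factor, so we ignore normalization. For a large integer $L$, take $p(x)=(1+|x|)^{-\gamma}1\{|x|\le3L\}$. Define $S$ and $W$ as functions of $X$ by
$$
Sp=1_{[0,1]^2}\cos(\lambda x_1),\qquad Wp=1_{[0,1]\times[L,L+1]}\cos(\lambda x_1).
$$
Then $\|S\|_2\|W\|_2\le CL^{\gamma/2}$, and $a(\theta_s)=\int R^s(Sp)\,R^s(Wp)/R^sp\;dt$.

Fix $\eta$, set $s=\eta/\lambda$ and let $\lambda\to\infty$. Write $k(\eta)=\sin(\eta/2)/(\eta/2)$. Outside a set of $t$ of vanishing measure,
$$
R^s(Sp)=1_{[0,1]}k(\eta)\cos(\lambda t-\eta/2),\qquad R^s(Wp)=1_{[0,1]}k(\eta)\cos(\lambda t-\eta/2-L\eta).
$$
Both functions are bounded by one. Near $[0,1]$, $R^sp$ converges uniformly to $R^0p$, and $0<R^0p\le2/(\gamma-1)$. By the Riemann–Lebesgue lemma,
$$
a(\theta_{\eta/\lambda})\to\frac12k(\eta)^2\cos(L\eta)\int_0^1\frac{dt}{R^0p(t)} .
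$$
At $\eta=j\pi/L$, $0\le j\le L$, the limits alternate in sign and are at least $(\gamma-1)/\pi^2$ in absolute value. For large $\lambda$, the variation is therefore at least $L/C$. Since $\gamma<2$, its ratio to $L^{\gamma/2}$ is unbounded.

(ii) We use the Besicovitch construction (Stein (1993), Chapter X, Section 1). For every $\varepsilon>0$, it gives an integer $N$ and rectangles $\Gamma_1,\dots,\Gamma_N$ of size $1\times N^{-1}$, all in a fixed disc, with two properties. Their union has area less than $\varepsilon$. Their translates $\tilde\Gamma_j$ by two units along the long sides are pairwise disjoint.

Let $e_j$ be a unit normal to the long side of $\Gamma_j$. After a rotation, no $e_j$ is vertical. Put
$$
W=\sum_j1_{\Gamma_j}(X)\cos(j\lambda\,e_j^\top X),\qquad S=\sum_j1_{\tilde\Gamma_j}(X)\cos(j\lambda\,e_j^\top X).
$$
Then $|S|\le1$. As $\lambda\to\infty$, $\mathbf EW^2\to\frac12\sum_jP\{X\in\Gamma_j\}<1$. For large $\lambda$, Hölder's inequality thus gives $\|W\|_q\le\varepsilon^{1/q-1/2}$.

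Fix a unit vector $e$. Unless $e=\pm e_j$, the conditional expectations of the $j$th terms given $e^\top X$ tend to zero boundedly, by the Riemann–Lebesgue lemma. The same lemma removes the cross terms, and so
$$
a(e)\to\frac12\sum_{j:\,e_j=\pm e}\mathbf E\big[P\{X\in\Gamma_j|e^\top X\}\,P\{X\in\tilde\Gamma_j|e^\top X\}\big].
$$
Each summand is at least $1/(CN)$, and the limit is zero in all other directions. Interlacing the $e_j$ with other directions shows that the variation is at least $1/C$ for large $\lambda$, with $C$ independent of $\varepsilon$.

The continuous bilinear forms $\sum_i\pm\{a(\theta_{s_i})-a(\theta_{s_{i-1}})\}$ are therefore not uniformly bounded on $L_\infty\times L_q$. By the uniform boundedness principle, applied in each argument, they are unbounded at a single pair $(S,W)$.

(iii) Let $H_k$ be the orthonormal Hermite polynomials, and take $S=W=\sum_{j\ge1}j^{-1}H_{4^j}(X_1)$. Mehler's formula gives
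$$
a(\theta_s)=\sum_{j\ge1}j^{-2}(1+s^2)^{-4^j}.
$$
Hence, for small $s\ne0$,
$$
a((1,0))-a((1,s))\ge\frac12\sum_{j:\,4^js^2\ge1}j^{-2}\ge\frac1{C\log(1/|s|)} .
$$
This excludes every Hölder bound at zero. A derivative in $L_q$ with $q>1$ would imply such a bound. ∎

## References

Bateman, M., and C. Thiele (2013). $L^p$ estimates for the Hilbert transforms along a one-variable vector field. *Analysis & PDE* 6, 1577–1600.

Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica* 6, 111–136.

Burkholder, D. L. (1966). Martingale transforms. *Annals of Mathematical Statistics* 37, 1494–1504.

Carleson, L. (1966). On convergence and growth of partial sums of Fourier series. *Acta Mathematica* 116, 135–157.

Di Plinio, F., and A. Fragkos (2022). The weak-type Carleson theorem via wave packet estimates. arXiv:2204.08051.

Escanciano, J. C., D. Jacho-Chávez, and A. Lewbel (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *Journal of Econometrics* 178, 426–443.

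Falconer, K. J. (1980). Continuity properties of $k$-plane integrals and Besicovitch sets. *Mathematical Proceedings of the Cambridge Philosophical Society* 87, 221–226.

Fefferman, C. (1971). The multiplier problem for the ball. *Annals of Mathematics* 94, 330–336.

Golse, F., P.-L. Lions, B. Perthame, and R. Sentis (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis* 76, 110–125.

Hahn, J., and G. Ridder (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81, 315–340, and supplement.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics* 58, 71–120.

Logan, B. F., and L. A. Shepp (1975). Optimal reconstruction of a function from its projections. *Duke Mathematical Journal* 42, 645–659.

Mammen, E., C. Rothe, and M. Schienle (2016). Semiparametric estimation with generated covariates. *Econometric Theory* 32, 1140–1177.

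Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Sjölin, P. (1971). Convergence almost everywhere of certain singular integrals and multiple Fourier series. *Arkiv för Matematik* 9, 65–90.

Song, K. (2012). On the smoothness of conditional expectation functionals. *Statistics & Probability Letters* 82, 1028–1034.

Song, K. (2014). Semiparametric models with single-index nuisance parameters. *Journal of Econometrics* 178, 471–483. arXiv:1307.5806.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Tanaka, H. (2020). Differentiability of the conditional expectation. WINPEC Working Paper E1920, Waseda University.

Zorin-Kranich, P. (2021). Maximal polynomial modulations of singular integrals. *Advances in Mathematics* 386, 107832. arXiv:1711.03524.
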